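# Integration at Newton Speed via Zooming Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of integrating $e^{-\beta U}$ over a cube grows as its modes sharpen. The potential $U$ may be any real-analytic function, or a noisy version of one, so the modes may be numerous, degenerate, or spread along curved sets that cross. We present an unbiased estimator, *zooming Markov chain sampling* (ZMCS), that reaches relative error $\varepsilon$ with $O((\log\log\beta)^2/\varepsilon^2)$ evaluations of $U$. For any fixed accuracy a variant needs only $O(\log\log\beta)$ evaluations, and we prove that no algorithm improves on this order. The constants depend on the model and the dimension, but the exponents do not. By comparison, published guarantees for annealing are polynomial in $\beta$ and assume non-degenerate modes.

## 1 Introduction

We study the number of function evaluations needed to approximate

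$$\mathcal I \doteq \int_\Theta h(x)e^{-\beta U(x)}dx,\qquad \mathcal Z\doteq\int_\Theta e^{-\beta U(x)}dx, \tag{1}$$

where $\Theta=[0,1]^d$, the function $h$ is measurable with $|h|\le1$, and $\beta$ is large. In Bayesian inference $\beta$ is the sample size or the precision of a sensor, and a bounded prior density can be absorbed into $h$.

Importance sampling from a flat proposal deteriorates as the data become more informative. If $U$ is analytic and non-constant with minimum zero, then $\mathcal Z$ has order $\beta^{-\lambda}(\log\beta)^{m-1}$ for some $\lambda>0$ and integer $m\ge1$ [21], and the relative variance has order $1/\mathcal Z$. For non-degenerate interior modes $\lambda=d/2$. In robotics this effect is called the curse of accurate sensors.

The usual remedy is to steer each sample toward the modes with local moves, as in annealed importance sampling (AIS) [15] and sequential Monte Carlo (SMC) [7]. Neufeld, Bowling and Schuurmans [16] designed *antithetic Markov chain sampling* (AMCS) specifically for peaked multimodal integrands. They compared methods by *cost-adjusted variance*, the variance multiplied by the number of evaluations. Their work raises a basic question: how much of the curse can local moves remove?

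We show that, for analytic models, they remove all but a doubly logarithmic factor.

- ZMCS is unbiased and has cost-adjusted relative variance $O((\log\log\beta)^2)$ (Theorem 1). The same bound holds if we count operations on real numbers (Lemma 4).
- Any fixed relative accuracy is attainable with $O(\log\log\beta)$ evaluations (Theorem 2).
- Order $\log\log\beta$ is necessary, even for strongly convex potentials (Theorem 3).

Thus an arbitrarily singular posterior can be integrated with the same order of evaluations that Newton's method spends on locating one regular mode. These results concern growth in $\beta$ for a fixed model. The constants can be very large, and they are at least exponential in $d$.

**Notation** Distances are in the maximum norm, and $D^r$ is the set of points of $\Theta$ within distance $r$ of $D$. We take $\beta\ge4$ and set $\Lambda\doteq\lceil\log_2\log_2\beta\rceil$ and $s\doteq d+1$. The relations $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$, the order parameter $k$ below, and the function and constants in Assumption 1. For vectors, $u^\kappa\doteq\prod_iu_i^{\kappa_i}$.

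## 2 Background and Related Work

We first examine what AMCS can achieve. From a uniform point of $\Theta$ it runs two jointly symmetric chains until they stop, and it returns the average $Y$ of the integrand $f\ge0$ over the $M$ accepted points. For chains confined to $\Theta$, the corresponding average of any bounded function is unbiased [16, Theorem 1]. Applying this to $f^{4/3}$ and using Hölder's inequality gives

$$\int f^{4/3}\le\mathbb E[M^{1/3}Y^{4/3}]\le \mathbb E[M]^{1/3}\,\mathbb E[Y^2]^{2/3}.$$

Take $f=e^{-\beta U}$ with $U$ analytic and $\min U=0$. The left side has order $\mathcal Z$, so $\mathbb E[M]\mathbb E[Y^2]/\mathcal Z^2\gtrsim\mathcal Z^{-1/2}$. No choice of kernels or stopping rules can therefore reduce the cost below the square root of that of importance sampling.

For annealing, time bounds of order $\beta^4$ for SMC [9] and $\beta^2$ for AIS [1, 18] are known, assuming non-degenerate critical points. With a single non-degenerate mode, importance sampling from the Laplace approximation remains stable as $\beta$ grows [17].

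Models with hidden variables are often degenerate. Singular learning theory uses resolution of singularities [10] to obtain their asymptotics [21, 13], and Larsson [12] applies it to Langevin dynamics. Tropical sampling treats certain algebraic models, but its acceptance rate falls sharply with the sample size [3]. The best previous evaluation bound we know for all analytic $U$ is $O((\log\beta)^d)$, obtained by interpolating $U$ globally.

Several ingredients of our method are borrowed. It estimates a sum over a tree by random descent [11] with resampling [2], and its variance recursion is of a kind standard for SMC [5]. Local polynomial surrogates appear in MCMC in [6]. The importance of modes *persisting* across temperatures was identified in [22]. Our main new ingredient is a persistence inequality that holds for every analytic potential, on neighborhoods small enough for a polynomial of fixed degree to be accurate.

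## 3 Zooming Markov Chain Sampling

A chain in ZMCS moves through nested cubes, roughly squaring the side length at each step. Inside the current cube it fits a polynomial to $U$ and uses the fit to choose the next cube. To cover noisy data, we allow $U$ to vary with $\beta$.

**Assumption 1.** *Let $V\doteq U-\min_\Theta U$. There are a function $K\not\equiv0$, real-analytic near $\Theta$ with $\min_\Theta K=0$, and constants $A,A_1,A_2,\dots$ such that*

$$A^{-1}(1+\beta K)\le1+\beta V\le A(1+\beta K)\quad\text{on }\Theta,$$

*and the partial derivatives of $U$ of each order $p\ge1$ are bounded by $A_p$.*

Every fixed non-constant analytic $U$ qualifies, with $K=V$. The algorithm is given neither $K$ nor the constants.

Fix an integer $k\ge2$. The *local model* of $U$ on a box is its polynomial interpolant $P$ on an equispaced tensor grid with $2k$ nodes per axis. It costs $(2k)^d$ evaluations. By Taylor's theorem, on a box with sides at most $3r$,

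$$|U-P|\lesssim r^{2k}. \tag{2}$$

A deterministic first stage finds a reference level $u^*$.

**Algorithm 1** Reference level

1. Set $\rho=1/(1+\lceil\Lambda^{1/d}\rceil)$, and let $x$ minimize $U$ on the grid of mesh $\rho$.
2. While $\rho>1/\beta$, replace $x$ by a minimizer of the local model on $\{x\}^{\rho^{1/k}}$, and then replace $\rho$ by $\rho^2$.
3. Return $u^*=U(x)$.

We write $f\doteq e^{-\beta(U-u^*)}$. Moves are guided by the surrogates

$$H_{P,b}\doteq(1+b|P-u^*|)^{-s}.$$

**Definition 1.** *An* envelope *of $H$ on a box $R$ is a function $\bar H$, supported on $R$, such that $\bar H\ge H$ almost everywhere on $R$ and $|\bar H|\doteq\int\bar H\le C_0\int_RH$. Here $C_0$ depends only on $d$ and $k$.*

Constructing an envelope requires no evaluations of $U$. When only evaluations are counted, we may take $\bar H=H$ on $R$.

Let $r_j\doteq2^{1-2^j}$, so that $r_0=1$ and $r_{j+1}=r_j^2/2$. Let $n$ be the largest $j$ with $r_j^{-k}\le\beta$, and note that $n\le\Lambda$. Set $\beta_j\doteq r_j^{-k}$ for $j\le n$ and $\beta_{n+1}\doteq\beta$.

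Let $\mathcal Q_j$ be the partition of $\Theta$ into cubes of side $r_j$. For $Q\in\mathcal Q_j$, put $Q^+\doteq Q^{r_j}$ and let $P_Q$ be the local model on $Q^+$. The *score* $\psi(Q)$ is the mass of a fixed envelope of $H_{P_Q,\beta_j}$ on $Q^+$.

**Algorithm 2** Move from $Q\in\mathcal Q_j$, with $H\doteq H_{P_Q,\beta_{j+1}}$

1. If $j=n$, take an envelope $\bar H$ of $H$ on $Q$ and draw $X\sim\bar H/|\bar H|$. Return the point $X$ with weight $\omega=|\bar H|f(X)/\bar H(X)$.
2. Otherwise take an envelope $\bar H$ of $H$ on $Q^{r_{j+1}}$ and draw $X\sim\bar H/|\bar H|$.
3. In the grid of side $r_{j+1}$ on $\mathbb R^d$, choose $Q'$ uniformly among the $3^d$ cubes equal or adjacent to the one containing $X$. If $Q'\not\subset Q$, stop with $\omega=0$.
4. Take an envelope $\bar H'$ of $H$ on $Q'^+$. Draw points from $\bar H'/|\bar H'|$, accepting each with probability $H/\bar H'$, until one is accepted. Let $T$ be the number of draws.
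5. Return $Q'$ with weight $\displaystyle\omega=3^d\,\frac{|\bar H|H(X)}{\bar H(X)}\,\frac{T}{|\bar H'|}$.

**Algorithm 3** ZMCS procedure

1. Compute $u^*$, and let $\mu_0$ be the unit mass at the cube $\Theta$.
2. For $j=0,\dots,n$:
   - Set $S_j=\mu_j(\psi)$. If $S_j=0$, return $0$.
   - Independently for $i=1,\dots,N$, draw $Q_i$ with law $\mu_j(Q)\psi(Q)/S_j$ and move from it, obtaining a state $Q_i'$ and a weight $\omega_i$.
   - Set $\displaystyle\mu_{j+1}=\frac{S_j}{N}\sum_i\frac{\omega_i}{\psi(Q_i)}\delta_{Q_i'}$.
3. Return $\hat{\mathcal I}=e^{-\beta u^*}\mu_{n+1}(h)$.

The states are cubes up to level $n$ and points at level $n+1$. Each move needs at most one new local model or one value of $f$, so the procedure uses $O(\Lambda N)$ evaluations.

### 3.1 Unbiasedness

Let $g$ be a function on the states at level $j+1$, and let $Q\in\mathcal Q_j$. Define $(\Sigma g)(Q)\doteq\sum_{Q'\subset Q}g(Q')$ if $j<n$, and $(\Sigma g)(Q)\doteq\int_Qgf$ if $j=n$.

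**Lemma 1.** *For every bounded measurable $U$ and all $k$ and $N$,*

$$\mathbb E[\mu_{j+1}(g)\mid\mu_0,\dots,\mu_j]=\mu_j(\Sigma g).$$

*In particular, $\mathbb E[\hat{\mathcal I}]=\mathcal I$.*

*Proof.* Let $j<n$ and fix a child $Q'$ of $Q$. Almost surely, it is selected with probability $3^{-d}$ when $X\in Q'^+$ and is not selected otherwise. Given that it is selected, $T/|\bar H'|$ has mean $1/\int_{Q'^+}H$. Hence $\mathbb E[\omega\,\mathbb I\{Q'\text{ selected}\}]=1$, and a move from $Q$ satisfies $\mathbb E[\omega g]=(\Sigma g)(Q)$. For $j=n$ this identity is ordinary importance sampling. Averaging over $Q_i$ proves the first claim, and iterating it proves the second. ∎

### 3.2 Variance Analysis

The danger is that a cube with a negligible score contains much of the final integral. Mass really does migrate as $\beta$ grows. For $K=x_1^2x_2^2$, for example, it drains along both axes toward their crossing. The next lemma shows that such migration never defeats the scores. Define

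$$W_b\doteq(1+bK)^{-s},\qquad G(b)\doteq\int_\Theta W_b,\qquad \nu_b(dx)\doteq W_b(x)\,dx/G(b).$$

**Lemma 2.** *Let $K$ be real-analytic near $\Theta$ and non-negative on $\Theta$. There is $\alpha>0$, depending only on $K$, such that for all $b'\ge b\ge1$ and all closed $D\subset\Theta$,*

$$\nu_{b'}(D)\lesssim\nu_b\big(D^{b^{-\alpha}}\big). \tag{3}$$

*This holds for any fixed $s>0$. If $s=d+1$ and $K$ is as in Assumption 1, then also*

$$G(b)\asymp\operatorname{vol}\{K\le1/b\},\qquad \operatorname{dist}(x,\{K=0\}\cap\Theta)\lesssim K(x)^\alpha. \tag{4}$$

(The proof truncates logarithmic coordinates on a resolution of singularities; see Appendix A.)

The constant in Eq. (3) does not depend on the ratio $b'/b$. This is what allows us to square the inverse temperature at every step.

**Lemma 3.** *Under Assumption 1 with $k\ge2/\alpha$, Algorithm 1 uses $O(\Lambda)$ evaluations and returns $u^*$ with $0\le u^*-\min U\lesssim1/\beta$.*

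(The proof is an induction using Eqs. (2) and (4); see Appendix B.)

By Lemma 3 and Assumption 1, $1+b|U-u^*|\asymp1+bK$ for $1\le b\le\beta$. Moreover $\beta_{j+1}r_j^{2k}\le2^k$. Eqs. (2) and (4) therefore give, for $Q\in\mathcal Q_j$ and $1\le b\le\beta_{j+1}$,

$$H_{P_Q,b}\asymp W_b\ \text{ on }Q^+,\qquad f\lesssim W_\beta,\qquad\int f\asymp G(\beta). \tag{5}$$

**Theorem 1.** *Suppose Assumption 1 holds, $k\ge2/\alpha$ and $N\ge\Lambda$. Then ZMCS is unbiased, uses $O(\Lambda N)$ evaluations, and satisfies*

$$\mathbb V(\hat{\mathcal I})\lesssim\frac{\Lambda}{N}\,\mathcal Z^2 .$$

*Its cost-adjusted variance, relative to $\mathcal Z^2$, is therefore $O((\log\log\beta)^2)$.*

*Proof.* Write $G_j\doteq G(\beta_j)$ and $\nu_j\doteq\nu_{\beta_j}$. For $j\ge1$ we have $\beta_j^{-\alpha}\le r_j^2\le r_j/2$. So Eqs. (3) and (5) imply that, for $Q\in\mathcal Q_j$ and $j<l\le n+1$,

$$\nu_l(Q^{r_j/2})\lesssim\nu_j(Q^+)\asymp\psi(Q)/G_j. \tag{6}$$

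For $j=0$ this is immediate, because $Q^+=\Theta$.

Put $g_l\doteq\psi/G_l$ for $l\le n$ and $g_{n+1}\doteq h/G_{n+1}$. Let $g_{j,l}\doteq\Sigma^{l-j}g_l$. By Lemma 1, the sequence $\mu_j(g_{j,l})$, $j=0,\dots,l$, is a martingale. We claim that

$$|g_{j,l}(Q)|\lesssim\psi(Q)/G_j\qquad(j\le\min(l,n)). \tag{7}$$

The case $j=l$ is the definition. For $j<l\le n$, the sets $Q'^+$ over the level-$l$ descendants of $Q$ lie in $Q^{r_j/2}$ and cover almost every point at most $3^d$ times. Hence $g_{j,l}(Q)\lesssim\nu_l(Q^{r_j/2})$. For $l=n+1$, Eq. (5) gives $|g_{j,l}(Q)|\lesssim\nu_{n+1}(Q)$. In both cases Eq. (6) yields Eq. (7).

Now consider one move from $Q\in\mathcal Q_j$. Eqs. (5) and (6) give $|\bar H|/G_{j+1}\lesssim\psi(Q)/G_j$. If $j<n$, then $\omega\le3^d|\bar H|T/|\bar H'|$ and $|\bar H'|\asymp\psi(Q')$. If $j=n$, then $\omega\lesssim|\bar H|$. Set $T=1$ whenever step 4 is not reached. In all cases, for $l>j$,

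$$\omega\,|g_{j+1,l}(Q')|\lesssim T\,\psi(Q)/G_j.$$

Conditionally on $Q'$, the variable $T$ is geometric with mean at most $C_0$, so $\mathbb E[T^2]\le2C_0^2$.

Let $\sigma_j\doteq S_j/G_j=\mu_j(g_j)$. Given the past, $\mu_{j+1}(g_{j+1,l})$ is an average of $N$ independent terms, each with second moment $O(\sigma_j^2)$. Summing the martingale increments gives

$$\mathbb V(\mu_l(g_l))\le\frac CN\sum_{j<l}\mathbb E[\sigma_j^2]. \tag{8}$$

For $l\le n$, Eq. (7) shows that $\mathbb E[\sigma_l]=g_{0,l}(\Theta)\lesssim1$. Induction in Eq. (8) then gives $\mathbb E[\sigma_l^2]\lesssim(1+C/N)^l\lesssim1$, since $N\ge n$. Finally, Eq. (8) with $l=n+1$ gives $\mathbb V(\mu_{n+1}(h))\lesssim G(\beta)^2\Lambda/N$, and $G(\beta)\asymp e^{\beta u^*}\mathcal Z$ by Eq. (5). ∎

### 3.3 Parameterization

The order $k$ is the only parameter that depends on the model. Choosing it too small forfeits the variance bound but introduces no bias. Taking $N$ of order $\Lambda/\varepsilon^2$ gives relative root mean square error $\varepsilon$.

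The same run produces an approximate posterior sample. Draw a point from $\mu_{n+1}$ in proportion to its weight, or arbitrarily if all weights vanish. By Lemma 1, its law differs from the posterior on any event by at most $\mathbb E|\mu_{n+1}(1)/\int f-1|\lesssim\sqrt{\Lambda/N}$.

It remains to choose the envelopes. Exact integration of the surrogates would hide a difficult computation inside each move, but this can be avoided. By an *operation* we mean an arithmetic operation, comparison, rounding, exponential, logarithm, uniform random draw, or extraction of a real root of a univariate polynomial of bounded degree.

**Lemma 4.** *For each $d$ and $k$ there are envelopes that can be constructed, evaluated, integrated and sampled in a bounded number of operations, uniformly in $P$, $b$, $u^*$ and $R$.*

(The proof uses the semialgebraic preparation theorem; see Appendix C.)

Minimizing a local model also takes a bounded number of operations, by quantifier elimination, and resampling takes $O(N)$. The expected number of operations in ZMCS is thus $O(\Lambda N)$. This count refers to exact real arithmetic and is not a bound on bit operations.

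## 4 Optimality and Examples

### 4.1 The Optimal Number of Evaluations

One factor $\Lambda$ in Theorem 1 is the length of a chain. The other pays for the randomness added at every level. For fixed accuracy we can avoid the second factor by randomizing only once.

Let $I\subsetneq\{1,\dots,d\}$ and freeze the coordinates $x_I=z$. In the resulting fibre, use the same scales and local models as before, and search deterministically from the whole fibre. At level $j$, score each child $Q'$ of each retained cube $Q$ by $\int_{Q'^+}H_{P_Q,\beta_{j+1}}$, and retain the best $B$ children overall.

On the retained level-$n$ cubes, normalize the surrogates $H_{P_Q,\beta}$ to a probability density in the fibre. With $z$ uniform, this defines a density $q_I$ on $\Theta$. Put $q_{\{1,\dots,d\}}\equiv1$ and, as in multiple importance sampling [20], let $q\doteq2^{-d}\sum_Iq_I$. Sampling or evaluating $q$ costs $O(B\Lambda)$ evaluations.

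**Theorem 2.** *Under Assumption 1, for every $\varepsilon>0$ there are $k$, $B$ and $N$, independent of $\beta$, such that importance sampling with $N$ draws from $q$ is unbiased and has $\mathbb E|\hat{\mathcal I}-\mathcal I|\le\varepsilon\mathcal Z$. It uses at most $C_\varepsilon\log\log\beta$ evaluations, with $C_\varepsilon$ independent of $\beta$.*

(Most of the posterior lies in thin tubes that meet suitable fibres in few cubes; see Appendix D. Only evaluations are counted here.)

**Theorem 3.** *Consider any randomized algorithm that, given $\beta$, makes at most $\frac12\ln\ln\beta$ adaptive evaluations of $U$ and outputs $\hat{\mathcal Z}$. In every dimension there is a fixed, strongly convex, analytic $U$ with*

$$\liminf_{\beta\to\infty}\ \mathbb P\big(\mathcal Z/2\le\hat{\mathcal Z}\le2\mathcal Z\big)\le1/10.$$

(The proof is a randomized version of the classical limit on the order of root-finding methods [4]; see Appendix E.)

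### 4.2 Accurate Sensors

Let $F$ be a non-constant analytic vector-valued map, and observe $y=F(x^*)+\sigma\xi$ with $x^*\in\Theta$. Take $U=\|y-F\|_2^2/2$ and $\beta=\sigma^{-2}$. Since $\beta\min U\le\|\xi\|_2^2/2$, the triangle inequality gives Assumption 1 with $K=\|F-F(x^*)\|_2^2$. The constants depend only on $F$ and a bound on $\|\xi\|_2$. No injectivity or rank condition on $F$ is needed. The discontinuous ray-traced likelihood in [16] is not covered.

### 4.3 Bayesian Mixture Models

Let $p_x$ be a Gaussian mixture with fixed positive weights and fixed covariances, whose stacked means $x$ range over a cube. This includes the mixture model of [16] with a truncated prior, as well as singular cases in which components coincide. Draw $\beta$ observations from $p_{x^*}$, with $x^*$ in the cube. Put $\zeta_x\doteq p_x/p_{x^*}-1$. Up to an additive constant, $U$ is the sample average of $-\ln(1+\zeta_x)$.

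The functions $\zeta_x(y)$ and $1/(1+\zeta_x(y))$, and each of their derivatives in $x$, are bounded by $Ce^{C|y|}$. The same bound holds for $\zeta_x$ on compact sets of complex $x$, so $K(x)\doteq\mathbb E[\zeta_x^2]$ is analytic.

In a chart $\varphi$ of Appendix A we have $\|\zeta_{\varphi(u)}\|_{L^2}\asymp u^{\kappa/2}$. Orders of vanishing are integers, so $\kappa$ is even. Taylor's formula then gives $\zeta_{\varphi(u)}(y)=u^{\kappa/2}w(u,y)$, where $w$ and $\nabla_uw$ are bounded by $Ce^{C|y|}$ and $\mathbb E[w^2]\asymp1$. With $\chi(t)\doteq(t-\ln(1+t))/t^2>0$, continuity and compactness yield

$$\mathbb E[U]=u^\kappa\,\mathbb E[w^2\chi(\zeta)]\asymp K.$$

The uniform central limit theorem for Lipschitz families [19, Example 19.7] applies to $u^{-\kappa/2}\ln(1+\zeta_{\varphi(u)})$. It gives $|U-\mathbb E[U]|\le\xi\sqrt{K/\beta}$ on the whole cube, with $\xi$ bounded in probability. Hence Assumption 1 holds with constants bounded in probability. With high probability over the data, the evidence can be estimated to fixed accuracy from a number of likelihood evaluations that is doubly logarithmic in the sample size.

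## 5 Conclusion

For analytic models in fixed dimension, sharpening the modes raises the worst-case cost of integration at the rate $\log\log\beta$, whatever their number or degeneracy. Mixing between or along modes is unnecessary. It suffices that the final mass is already represented nearby at every coarser scale, and resolution of singularities shows that it always is.

The procedures here are designed for this complexity statement, and their constants are not practical. We also leave open whether the $\varepsilon^{-2}$ dependence of Theorem 1 can be obtained with a single factor of $\log\log\beta$.

## Appendix

### A Proof of Lemma 2

If $K\equiv0$, Eq. (3) is trivial. Otherwise we use the following form of Hironaka's theorem [10; 21, Chapter 2; 13, Section 2]. It is obtained by resolving $K\prod_ix_i(1-x_i)$ and splitting the charts into orthants.

*There are finitely many maps $\varphi:[0,1]^d\to\Theta$, analytic near the cube and injective on its interior, whose images cover $\Theta$. Each has integer vectors $\kappa\ge0$ and $a\ge1$ with $K(\varphi(u))\asymp u^\kappa$ and $|\det D\varphi(u)|\asymp u^{a-1}$.*

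Substituting $u_i=e^{-y_i}$ and $t=\ln b$ gives

$$\int_DW_b\asymp\sum_\varphi\int_{\mathbb R_+^d}\mathbb I\{\varphi(e^{-y})\in D\}\,e^{-a\cdot y}(1+e^{t-\kappa\cdot y})^{-s}dy. \tag{9}$$

For a chart and a set $J$ of coordinates, define

$$F_J(\tau)\doteq\int_{\mathbb R_+^J}e^{-a_J\cdot y}(1+e^{\tau-\kappa_J\cdot y})^{-s}dy.$$

Since $(1+e^x)^{-s}\asymp\min(1,e^{-sx})$, this is comparable to the probability that a sum of independent exponential variables exceeds $\tau$. Their rates are $s$ and the numbers $a_i/\kappa_i$ with $i\in J$ and $\kappa_i>0$. If $\lambda_J$ is the smallest rate and $m_J$ is its multiplicity, then

$$F_J(\tau)\asymp e^{-\lambda_J\tau}(1+\tau)^{m_J-1}\qquad(\tau\ge0). \tag{10}$$

Let $\lambda$ be the least $\lambda_J$ over all charts and sets $J$, and let $m$ be the largest $m_J$ among those attaining it. This pair is attained with $J=\{1,\dots,d\}$, so $G(b)\asymp e^{-\lambda t}(1+t)^{m-1}$.

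*Proof of Eq. (3).* Choose $\theta>0$ with $\theta\sum_i\kappa_i\le1/2$ in every chart. Put $t'=\ln b'$ and $\bar y_i\doteq\min(y_i,\theta t)$. Then $\kappa\cdot\bar y\le t/2$. Also, two points with the same $\bar y$ have images in $\Theta$ within distance $Cb^{-\theta}$.

Fix a chart and the set $J=\{i:y_i>\theta t\}$. Integrating the coordinates in $J$ out of the density in Eq. (9) leaves $e^{-a\cdot\bar y}F_J(t-\kappa\cdot\bar y)$. For $b'$, with the same truncation, it leaves $e^{-a\cdot\bar y}F_J(t'-\kappa\cdot\bar y)$. By Eq. (10), the ratio of the second to the first is comparable to

$$e^{-\lambda_J(t'-t)}\Big(\frac{1+t'}{1+t}\Big)^{m_J-1}\lesssim e^{-\lambda(t'-t)}\Big(\frac{1+t'}{1+t}\Big)^{m-1}\asymp\frac{G(b')}{G(b)}.$$

When $\lambda_J=\lambda$, the inequality follows from $m_J\le m$. When $\lambda_J>\lambda$, it follows from $(1+t')/(1+t)\le1+t'-t$.

Integrate this comparison over the values of $\bar y$ attained on the preimage of $D$, and sum over $J$ and the charts. The result is $\nu_{b'}(D)\lesssim\nu_b(D^{Cb^{-\theta}})$. With $\alpha\doteq\theta/2$, this proves Eq. (3) for all $b$ above a constant. For smaller $b$ and non-empty $D$, the right side of Eq. (3) is bounded below.

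*Proof of Eq. (4).* Since $K$ is Lipschitz and has a zero, $G(b)\gtrsim b^{-d}$. Hence $\lambda\le d<s$. The volume of $\{K\le1/b\}$ is given by the same tail calculation without the variable of rate $s$, so it has the order of $G(b)$.

In a chart with $\kappa\ne0$, set the smallest $u_i$ with $\kappa_i>0$ to zero. This reaches a zero of $K$ and moves $\varphi(u)$ by $O(K^{1/\sum_i\kappa_i})=O(K^\alpha)$. In a chart with $\kappa=0$, the function $K$ is bounded below and there is nothing to prove. ∎

### B Proof of Lemma 3

The grid has $O(\Lambda)$ points. Initially $\rho\le1/2$, so there are at most $\Lambda$ iterations. We show that $V(x)\le C_1(\rho+1/\beta)$ throughout. This holds initially because $U$ is Lipschitz.

While $\rho>1/\beta$, the induction hypothesis and Assumption 1 give $K(x)\lesssim\rho$. By Eq. (4), $K$ has a zero $z$ within distance $C\rho^\alpha$ of $x$. Since $\alpha\ge2/k$, this distance is at most $\rho^{1/k}$, provided the initial $\rho$ is below a constant. The box then contains $z$, and $V(z)\le A/\beta$. By Eq. (2), the next iterate has $V\le A/\beta+C'\rho^2$, where $C'$ does not depend on $C_1$. This closes the induction for large $C_1$, and at termination $\rho\le1/\beta$.

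If the initial $\rho$ is not small enough, then $\beta$ is bounded and the claim follows from $V\lesssim1$. ∎

### C Proof of Lemma 4

The surrogate $H$ is a positive semialgebraic function of $x\in R$ and of the parameters $(P,b,u^*,R)$. Any fixed semialgebraic function can be evaluated in a bounded number of operations. In this appendix, constants depend only on $d$ and $k$. We use the preparation theorem [14, 8] in the following form.

*Given finitely many positive semialgebraic functions $g_l(w,x)$ on a semialgebraic set, with $x\in\mathbb R$, the set has a finite semialgebraic partition such that on each part $g_l\asymp c_l(w)|x-\vartheta(w)|^{e_l}$. Here the $e_l$ are rational, $c_l>0$ and $\vartheta$ are semialgebraic, and $x\ne\vartheta(w)$.*

*Cells.* We claim that, up to sets that are null for each parameter value, the domain splits into finitely many cells with the following properties.

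- There are coordinates $y_i=\pm(x_i-\vartheta_i)$ in which the cell is given by $l_i<y_i<u_i$. The functions $\vartheta_i,l_i,u_i$ are semialgebraic in the parameters and $x_1,\dots,x_{i-1}$.
- For each $i$, either $l_i\equiv0$ or $0<2l_i\le u_i$.
- The function $H$ and all non-zero walls $l_i,u_i$ are comparable to monomials in their $y$-variables, with fixed rational exponents and with coefficients semialgebraic in the parameters.

We prove this by induction on $d$, for any finite list of positive functions in place of $H$. Prepare the list in $x_d$ and take a cylindrical decomposition. Refine it so that the sign of $x_d-\vartheta_d$, the vanishing of $l_d$ and the truth of $u_d\ge2l_d$ are constant on each cell. Where $u_d<2l_d$ we have $y_d\asymp l_d$, so every function on the list is comparable to one independent of $x_d$. There we move $\vartheta_d$ to a wall, which makes $l_d=0$. Now apply the induction hypothesis to the coefficients and walls on the base of each cell.

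*Sampling a cell.* Put $t_i=\ln y_i$. Given the earlier coordinates, $t_i$ ranges over an interval $(L,M)$ of length at least $\ln2$. Its finite endpoints are within $O(1)$ of affine functions of $t_1,\dots,t_{i-1}$.

We show by downward induction that the unnormalized marginal density of $(t_1,\dots,t_i)$ under $H\,dx$ is comparable to $e^{\ell_0}\prod_p\ell_p$. Here the $\ell$'s are affine with fixed slopes and computable intercepts, the number of factors is bounded, and each $\ell_p\ge1$ on the cell. For $i=d$ this holds with no factors. Let $c$ be the coefficient of $t_i$ in $\ell_0$.

- If $c>0$, the integral over $t_i$ is comparable to the integrand at $M$. Indeed, each $\ell_p(t_i)$ is within a factor $O(1+M-t_i)$ of $\ell_p(M)$.
- If $c<0$, then $L$ is finite by integrability, and the same argument applies at $L$.
- If $c=0$, then $L$ is again finite. The integral is comparable to $M-L$ times the integrand at the midpoint, because the factors are affine and positive.

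Replace $L$ and $M$ by their affine approximations, and add constants to the factors to keep them at least $1$. This completes the induction. In each case, the conditional density of $t_i$ is also at most a constant times the probability density proportional to $e^{ct_i/2}$ on $(L,M)$.

Sampling these truncated exponential laws in order gives an explicit density $q$ on the cell. The case $i=0$ gives a computable number $\gamma$ comparable to the integral of $H$ over the cell, and $H\le C\gamma q$ there. The sum of $C\gamma q$ over the cells is the required envelope. ∎

### D Proof of Theorem 2

Constants here may depend on $\varepsilon$ unless stated otherwise. Since $q\ge2^{-d}$, the estimator is unbiased, and the case of bounded $\beta$ is immediate. Let $\beta$ be large and $t=\ln\beta$.

*Step 1: tubes.* We claim that there are $\eta>0$, $M_0$ and finitely many pairs $(I,\Gamma)$, all independent of $\beta$, such that

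$$\nu_\beta\le\rho_0+\sum\rho_{I,\Gamma}.$$

Here $\rho_0$ has mass at most $\varepsilon$. Each $\rho_{I,\Gamma}$ is carried by the tube $\{|x_{I^c}-\Gamma(x_I)|\le\beta^{-\eta}\}$, and its $x_I$-marginal has density at most $M_0$.

By Eq. (9), $\nu_\beta$ is bounded by a constant times the sum of the images of the chart measures $u^{a-1}(1+\beta u^\kappa)^{-s}du/G(\beta)$. Charts that do not attain $(\lambda,m)$ have mass $o(1)$, and we place them in $\rho_0$. In any other chart write $u=(u',v)$, where $u'$ consists of the $m$ coordinates with $a_i=\lambda\kappa_i$.

For each such coordinate and small $\eta$, Eq. (10) bounds the mass of $\{u_i>\beta^{-2\eta}\}$ by

$$\frac1{G(\beta)}\int_0^{2\eta t}e^{-\lambda\kappa_iy}F_{\{i\}^c}(t-\kappa_iy)\,dy\le C\eta,$$

with $C$ independent of $\eta$. We choose $\eta$ small and discard these sets.

By Eq. (10) and the boundedness of $F_J$, the marginal density of $v$ is at most a constant times $\prod_iv_i^{a_i-1-\lambda\kappa_i}$. This function is integrable and independent of $\beta$. Let $e\le d-m$ be the maximal rank of $v\mapsto\varphi(0,v)$. Choose $I$ of size $e$ such that $\varphi_I(0,\cdot)$ has rank $e$ somewhere, and hence on an open set of full measure. Discarding a little more mass, we restrict $v$ to finitely many small closed balls in that set and in the open cube.

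On each ball the constant rank theorem gives $\varphi_{I^c}(0,v)=\Gamma(\varphi_I(0,v))$ for a Lipschitz map $\Gamma$, which we extend to $\mathbb R^I$. Since $|u'|\le\beta^{-2\eta}$, the point $\varphi(u',v)$ lies in the tube. On the ball, the chart measure is comparable to the product of a measure of bounded mass in $u'$ and Lebesgue measure in $v$. The maps $v\mapsto\varphi_I(u',v)$ are submersions uniformly for small $u'$. So the $x_I$-marginal has bounded density, which proves the claim.

*Step 2: good points.* Let $\nu^z_b$ be the conditional law of $\nu_b$ in the fibre $x_I=z$. Let $E_M$ be the set of $z$ for which Eq. (3) holds in that fibre, for all boxes, with constant $M$ and exponent $1/M$. These sets are closed and increase with $M$. By Lemma 2 applied to each fibre, they exhaust $[0,1]^I$.

Call $x$ *good* if for some $I\subsetneq\{1,\dots,d\}$, with $z=x_I$, three conditions hold:

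1. $z\in E_M$.
2. The $x_I$-marginal density of $\nu_\beta$ at $z$ is at most $M$.
3. The level-$n$ fibre cube containing $x$ has $\nu_\beta^z$-mass at least $1/M$.

The first two conditions fail on a set of $\rho_{I,\Gamma}$-mass at most $M_0(\operatorname{vol}(E_M^c)+1/M)$. If $k\ge1/\eta$, then $r_n\ge\beta^{-\eta}$, so a tube meets at most $3^d$ cubes of each fibre, up to null sets. The third condition therefore fails on a part of the tube of $\nu_\beta$-mass at most $3^d/M$. Fix $M$ so that the points that are not good have $\nu_\beta$-mass at most $2\varepsilon$. Then fix $k\ge\max(M,1/\eta,2/\alpha)$.

*Step 3: good points are found.* Let $x$ be good, and let $Q_j$ be its level-$j$ cube in the fibre. Conditions 1 and 3 give $\nu^z_{\beta_j}(Q_j^+)\ge M^{-2}$. By the fibre version of Eq. (5), every cube $Q$ scoring at least as high as $Q_j$ has $\nu^z_{\beta_j}(Q^+)\ge cM^{-2}$. There are at most $3^dM^2/c$ such cubes. If $B$ exceeds this number, induction on $j$ shows that every $Q_j$ is retained. Consequently $q_I(x)\gtrsim\nu_\beta^z(x)\ge\nu_\beta(x)/M$, where we identify measures with their densities.

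*Step 4: the error.* We have $e^{-\beta U}/\mathcal Z\le C\nu_\beta$ with $C$ independent of $\varepsilon$. Thus the weight $he^{-\beta U}/q$ is bounded by some $C_\varepsilon\mathcal Z$ at good points, and the other points contribute at most $2C\varepsilon\mathcal Z$ to its absolute mean. Treating the two parts separately,

$$\mathbb E|\hat{\mathcal I}-\mathcal I|\le(C_\varepsilon N^{-1/2}+4C\varepsilon)\mathcal Z.$$

Choose $N$ large and rescale $\varepsilon$. ∎

### E Proof of Theorem 3

It suffices to treat $d=1$, since we can add a known quadratic in the other coordinates. Let

$$U(x)=(x-\tfrac12)^2+g(x),\qquad g(x)=\epsilon\sum_{l\ge0}\xi_l(x/2)^l,$$

with independent standard normal $\xi_l$. Almost surely $U$ is analytic on $|x|<2$. Call $U$ *regular* if $|g'|\le1/2$ and $|g''|\le1$ on $[0,1]$, and fix $\epsilon>0$ so that this has probability at least $1/2$.

A regular $U$ has $1\le U''\le3$, a minimizer $x^*\in[1/4,3/4]$, and $\mathcal Z\asymp\beta^{-1/2}e^{-\beta\min U}$. A successful estimate of $\mathcal Z$ therefore determines $\min U$ to within $C/\beta$.

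Condition on the algorithm's random seed, and let $x_1,\dots,x_n$ be its queries, where now $n=\lfloor\frac12\ln\ln\beta\rfloor$. Suppose a polynomial $p$ is determined by the first $j$ answers and vanishes at $x_1,\dots,x_j$. Its coefficient vector in the basis $(x/2)^l$ is orthogonal to all measurements made so far. So, given those answers,

$$U=U_0+\epsilon\,\xi\,p/\|p\|,$$

where $\xi$ is standard normal and independent of $U_0$, and $\|p\|$ is the Euclidean norm of the coefficient vector. A monic $p$ of degree $j$ with all roots in $[0,1]$ has $\|p\|\le3^j$.

*The queries stay away from $x^*$.* Put $\delta_j\doteq\exp(-L3^j)$ with $L\ge1$, so that $\prod_{i<j}\delta_i\ge\delta_j^{1/2}$. Suppose $U$ is regular and $j$ is the first index with $|x_j-x^*|<\delta_j$. Then $|U'(x_j)|\le3\delta_j$, and $|x_j-x_i|\ge\delta_i/2$ for all $i<j$.

The latter condition is determined by the first $j-1$ answers. When it holds, the choice $p=\prod_{i\le j}(x-x_i)$ shows that the conditionally Gaussian variable $U'(x_j)$ has standard deviation at least $\epsilon6^{-j}\delta_j^{1/2}$. The probability that $U$ is regular and such an index exists is thus at most $\sum_j3\cdot6^j\delta_j^{1/2}/\epsilon$. Choose $L$ to make this at most $1/20$.

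*The minimum stays uncertain.* After the last query take $p=\prod_{i\le n}(x-x_i)$. Given $U_0$, the value $\min U$ is a concave function of $\xi$ with supergradient $\epsilon p(x^*)/\|p\|$. If $|x_j-x^*|\ge\delta_j$ for all $j$, this supergradient has absolute value at least

$$\gamma\doteq\epsilon\,3^{-n}\delta_{n+1}^{1/2}=\beta^{-o(1)}.$$

By concavity, the values of $\xi$ at which this holds and $\min U$ is within $C/\beta$ of the estimate form a set of length at most $4C/(\beta\gamma)=o(1)$.

Hence the probability that $U$ is regular and the algorithm succeeds is at most $1/20+o(1)$. Fatou's lemma along integer $\beta$ gives a regular $U$ whose success probability has lower limit at most $1/10$. ∎
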